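# VEIL: Anonymous Baiting over Private Channels Deters Disagreement with a Third of Correct Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial synchrony, a coalition of about a third of the $n$ participants can make the others disagree. Baiting protocols answer by paying rational members of the coalition to betray it, but against large coalitions they rely on many members betraying together. It has remained unknown how large the coalition can be if disagreement must be unlikely in *every* equilibrium, when the adversary controls the network and a disagreement cancels all penalties.

In this paper, we determine this size up to two players for single-shot consensus. We propose VEIL, a consensus protocol in which one anonymous baiter can block a disagreement. For $n\ge7$ players, of which $t<n/3$ are Byzantine and $k$ are rational with $k+t\le 2n/3$, and for any $\delta>0$, VEIL can be configured so that every Nash equilibrium disagrees with probability at most $\delta$. We assume private channels, ideal signatures and threshold evaluation, bounded gains and threats, and rational players who know which players are correct. Payments stabilize eventually, and termination is guaranteed when fewer than $n/3$ players deviate. Deposits are small when both bounds hold with linear slack, but can be exponential near the bounds.

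Finally, we prove a converse. For $n\ge43$ and $k+t\ge\lfloor 2n/3\rfloor+3$, every protocol with optimal Byzantine resilience has an equilibrium that disagrees with probability one, whatever its rewards. If the scheduler has complete information, this already happens at $k+t\ge n/3+4$.

## 1 Introduction and Background

Suppose that $n$ players must decide a common value over a network whose delays they cannot predict. If the protocol is to terminate when $f$ players are silent, then $n-2f$ players can split the others into two groups and lead each group to its own decision [12]. In a blockchain, such a disagreement pays: the coalition spends the same assets twice. Signatures can expose the culprits afterwards [10], but under partial synchrony the penalty may come too late to be enforced [7].

Ranchal-Pedrosa and Gramoli [16] proposed to act before the decision. Their TRAP protocol rewards *baiters*, rational players who join a coalition and then expose it. They analyze it for $k$ rational and $t$ Byzantine players with $n>\max(\frac32k+3t,\,2(k+t))$, and ask whether this bound is tight.

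A coalition with members to spare can ignore a few baiters. Accordingly, the number of baiters that TRAP needs grows with the coalition, and a player who expects everyone else to collude may do best by colluding too. Srivastava and Gujar [20] identified this unsafe equilibrium and argued that a protocol should be judged by its worst equilibrium. We study the tightness question under that standard.

### 1.1 Our result

We show that it is enough for every quorum to contain one correct player. Let $n>3f$, $f\ge2$, $t\le f$ and

$$n>k+t+f.$$

Our protocol VEIL (**V**etoing **E**quivocation through **I**nvisible **L**eaks) solves consensus whenever at most $f$ players deviate. With enough stages and large enough deposits, disagreement is arbitrarily unlikely in every Nash equilibrium of the rational players, against every adaptive adversary (Theorem 4.6). Rewards are paid from the deposits of proven deviants.

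For $f=\lceil n/3\rceil-1$, the condition reads $t<n/3$ and $k+t\le2n/3$. Among $100$ players, for instance, $33$ may be Byzantine and $33$ rational, leaving $34$ correct. With $31$ correct players no protocol gives this guarantee (Theorem 3.2).

Three ideas lead to the result.

1. A baiter hands its evidence privately to a correct player, who encrypts it. Only one bit of information about the encrypted evidence is released per test. The coalition can neither inspect its members' messages nor see whose evidence was found.
2. The coalition can retry without some suspects, but it must replace each of them with a fresh correct player. A counting argument shows that it runs out of correct players before it runs out of suspects.
3. The coalition can stage fake attacks to test its members, and pay those who pass. We show that this only lets an attack survive each stage with probability bounded away from one.

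The guarantee has limits. Channels are private, cryptography is ideal, rational players know the players' types, and gains and retaliation are bounded. Payments stabilize but are not decided at a known time. A coalition of more than $f$ players can halt VEIL, and a bait can halt it too.

In the main theorem, rewards remain payable after a halt. Appendix A removes this assumption at a very large cost in stages and deposits.

### 1.2 Related work

Abraham et al. [1] introduced equilibria robust to both rational and Byzantine players. Dong et al. [11] rewarded betrayal in outsourced computation. TRAP [16] brought that idea to consensus. From TRAP we take predecisions, encrypted evidence, and rewards funded by the culprits' deposits.

Two recent protocols enlarge TRAP's range. SNARE [18] reports the bound $n>\max(3t,\frac95(k+t))$, again with a number of baiters that grows with the coalition. STAKE [15], the closest work, treats repeated consensus with $\lfloor n/3\rfloor+1$ correct players. Its analysis assumes that attempts to partition the network succeed with small probability, so that attacks with three or more branches are rare. It uses $\lfloor (k+t)/2-n/6\rfloor+1$ betrayers, slashes even after a successful attack, and compares joint betrayal with joint collusion. For one decision, VEIL reaches the same fraction against a worst-case scheduler, with no penalty after a disagreement, and in every equilibrium.

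Srivastava and Gujar [20] treat $t<n/4$ and $k+t<n/2$ with enforceable penalties. The limits of such penalties are studied in [2, 7, 9].

Several of our tools have precedents. The bound on the number of branches appears in ZLB [17], and halting on conflicting certificates appears in [19]. Paying a lone informant from everyone's deposits gives quadratic bribery resistance in alerting protocols [5, 14], which explains our $1/n^2$ deposits. Private channels that leave no receipt come from voting [3]. Chassang and Padró i Miquel [8] protect informants by limiting what a response reveals about their reports. Kelkar et al. [13] study anonymous whistleblowing in threshold cryptography and show that unrestricted retaliation contracts defeat it, which is why we bound retaliation.

### 1.3 Roadmap

Section 2 gives the model, and Section 3 proves the impossibility results. Section 4 presents VEIL and its analysis. Section 5 concludes.

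## 2 Preliminaries

There are $n>3f$ players, with $f\ge2$, and we set $q=n-f$. They are partitioned into a set $H$ of correct players, who follow the protocol, a set $K$ of at most $k$ rational players, and a set $T$ of at most $t\le f$ Byzantine players. As in [16], the players in $K\cup T$ know the partition. Correct players know only $k$ and $t$.

**Adversary.** One adversary controls $T$ and the scheduler. At each step it selects a player to move and the pending messages that this player receives. It chooses each player's input at that player's first move, from a finite set containing $0$ and $1$. It sees every decision when it is taken.

A run is *admissible* if, from some unknown time on, all players outside $T$ move regularly and all messages between them are delivered within a bounded delay [12].

**Cheap talks.** Channels are authenticated and private. The adversary reads the messages sent to it, and sees only the endpoints, timing and length of the others. A player cannot hand over its end of a channel, and a channel gives no proof of what was sent. Rational players may talk freely to each other and to the adversary, and may share their keys.

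**Cryptography.** We treat cryptography as ideal. Signatures, boxes and openings are tokens that a party can use only after creating or receiving them.

- A signature can be created only with the signer's key.
- A party can *seal* a plaintext that it knows. It obtains a *box*, which reveals nothing, and an *opening*, which proves the box's unique plaintext to anyone.
- A *share* for a message $D$ is a signature on $(\mathsf{test},D)$. Given $q$ shares from distinct players, anyone can run a *test*. It returns one fixed predicate of $D$ and of the plaintexts of the boxes in $D$.

This idealizes threshold fully homomorphic encryption [4] with proofs of plaintext knowledge. We do not give a computational reduction. The results of Section 3 allow any setup that distributes reusable keys.

**Consensus.** A protocol is *$f$-immune* if the following holds with probability one in admissible runs where at most $f$ players deviate. All the other players decide, they decide the same value, and this value is an input if nobody deviates. A *disagreement* occurs when two correct players decide differently.

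We use a known $f$-immune protocol $\mathsf{BA}$ with external validity [6]. Under the same conditions, if all non-deviating players propose values satisfying a given public predicate, then their common output satisfies it.

**Utilities.** The utility of $i\in K$ is $u_i=w_i+x_i$. The outside payoff $w_i$ is an arbitrary measurable function of the run, subject to known bounds $G>0$ and $C\ge0$:

$$w_i\ge -C,\qquad \sum_{i\in K}w_i\le G.$$

This covers loot, bribes, retaliation and the cost of not terminating. Under *standard preferences*, $w_i$ is $G/|K|$ after a disagreement, $0$ if all correct players decide the same value, and $-C$ otherwise.

The transfer $x_i$ is set by the protocol. Each correct player computes the transfers from the evidence it has received, and these computations must stabilize on a common result in every admissible run. (STAKE [15] also revises rewards as evidence arrives.) **After a disagreement, all transfers are zero.**

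Transfers are *lossfree* if they sum to at most zero, nobody loses more than its deposit, and a player who follows the protocol loses nothing.

**Definition 2.1 (equilibrium).** Fix the partition, the outside payoffs and an adversary. A profile $\sigma=(\sigma_i)_{i\in K}$ is an *$\epsilon$-equilibrium* if no $i\in K$ can raise its expected utility by more than $\epsilon$ by changing its own strategy. Runs must be almost surely admissible under $\sigma$ and under every such change. An *equilibrium* is a $0$-equilibrium.

The adversary can correlate the rational players, and their threats need not be credible.

**Definition 2.2 (deterrence).** A protocol is *$(k,t,\delta)$-deterrent* if every equilibrium has disagreement probability at most $\delta$, for all partitions, outside payoffs and adversaries allowed above.

## 3 Deterrence Impossibility with Fewer Correct Players or without Privacy

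A reward is useless if no single player can prevent the disagreement. Once the coalition is a quorum, it can arrange this by leaving each rational player out of the attack on some victim.

**Lemma 3.1.** Let $|K|=k\ge1$ and $h=|H|$. Suppose that $h\le f$ and $(h-1)(f+1-h)\ge k$. Under standard preferences, every $f$-immune protocol has an equilibrium that disagrees with probability one.

*Proof.* Write $H=\{b_0,\dots,b_{h-1}\}$. Cover $K$ by sets $K_1,\dots,K_{h-1}$ of size at most $f+1-h$, and let $K_0=\emptyset$. Session $r$ has the member set
$$S_r=\{b_r\}\cup T\cup(K\setminus K_r),$$
of size at least $q$. Each member of $K\cup T$ runs a separate copy of the protocol for each of its sessions. That copy communicates only within its session. The adversary schedules each started session synchronously and delays all other protocol messages.

Session $0$ runs first, with all inputs $0$. When $b_0$ decides a value $v$, the adversary announces some $v'\in\{0,1\}\setminus\{v\}$ and starts the other sessions with all inputs $v'$. After the first disagreement it makes the whole network synchronous.

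Let one player $i\in K$ behave arbitrarily. Session $0$ is an execution in which only $i,b_1,\dots,b_{h-1}$ are faulty. These are $h\le f$ players, so $b_0$ decides.

Now take $r$ with $i\in K_r$. Session $r$ receives nothing from $i$. It is an execution with at most $f$ silent players, so $b_r$ decides. Each finite prefix of this session is also a prefix of an execution in which nobody deviates, all inputs are $v'$, and the players outside $S_r$ are slow. Hence $b_r$ decides $v'$.

Whatever $i$ does, there is almost surely a disagreement and $i$ obtains $G/k$. The profile is therefore an equilibrium. ∎

**Theorem 3.2.** Let $n\ge43$, $f=\lceil n/3\rceil-1$ and $k+t\ge\lfloor2n/3\rfloor+3$. No $f$-immune protocol is $(k,t,\delta)$-deterrent for any $\delta<1$.

*Proof.* Since $n-f=\lfloor2n/3\rfloor+1$, we can choose a partition with $h=f-2$. Then $1\le|K|\le n-f+2\le2f+5$. As $f\ge14$, we have $(h-1)(f+1-h)=3f-9\ge2f+5$. Apply Lemma 3.1 to this partition. ∎

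The scheduler of [16] has complete information, whereas ours does not. The next theorem shows that some privacy is necessary.

**Theorem 3.3.** Suppose that the adversary sees all keys and messages, and that $k+t\ge n-2f+2$. No $f$-immune protocol is $(k,t,\delta)$-deterrent for any $\delta<1$.

*Proof.* Take $|K\cup T|=n-2f+2$ and split $H$ into two halves of size $f-1$. Run two sessions as above, each consisting of one half and $K\cup T$, with inputs $0$ in one and $1$ in the other. The adversary supplies random coins to the rational players' copies, so it can check each of their moves. From the first move at which a rational player departs from the plan, the adversary delays all its new messages until after the disagreement.

Under a unilateral deviation, each session has $f-1$ silent players and at most one further crash. For each of the countably many possible crash times, both sessions almost surely decide their own input, as in Lemma 3.1. Under standard preferences, no deviation changes the deviator's utility. ∎

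## 4 VEIL: Deterring Disagreement in Every Equilibrium

From now on, assume $k+t<q$ and set

$$\beta=1+\frac{f}{q-k-t},\qquad s=n-2f-t,\qquad \ell=\lceil\beta\rceil+2.$$

Note that $\beta\le f+1$ and $s\ge1$. VEIL has three components:

1. a consensus component, $\mathsf{BA}$, which outputs a predecision;
2. a baiting component, which confirms the predecision in $M$ stages of $\ell$ blocks each;
3. a financial component, which turns the published evidence into transfers.

### 4.1 Overview: baiting without being identified

Take $n=100$, $f=33$, $t=10$ and $k=50$. The coalition needs only $7$ of the $40$ correct players to form a quorum. It lets $7$ of them decide one value and leads another $7$ toward a second value. Suppose that a baiter blocks the second attempt. If the baiter is identified, the coalition starts again without it, using $8$ of the $26$ remaining correct players.

If the baiter is anonymous, an attempt that omits $x$ suspects uses $7+x$ correct players. The remaining $26$ cannot cover all $50$ suspects.

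For this argument to work, the coalition must not be able to check its members in advance. If baiters published their own commitments, the coalition could demand the openings. In VEIL, evidence is therefore sealed by its recipient, and a sender who supplied no evidence gets nothing that proves this.

### 4.2 Baiting component: the sealed-report protocol

**Blocks.** A block of height $0$ is a value. A *report* on a block $B$ is a signed pair consisting of $B$ and a list of $q$ boxes. A block of height $r+1$ consists of a parent $B$ of height $r$ and $q$ reports on $B$ by distinct authors. The *value* of a block is its ancestor of height $0$. Two blocks *conflict* if their values differ.

An *endorsement* of $B$ is a signature on $(\mathsf{endorse},B)$. A *certificate* is a set of $q$ endorsements by distinct players. Stage $j\in\{1,\dots,M\}$ consists of the heights $(j-1)\ell+1,\dots,j\ell$. For $j\ge0$, a *$j$-checkpoint* is a block of height $j\ell$.

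**Tips and tests.** A *tip against $B$* is a block that conflicts with $B$, together with a certificate for it. Let $D$ be a $j$-checkpoint with $j\ge1$. A box is *live in $D$ for player $i$* if there are $b$ and $B$ such that:

- the box occurs in a report by $b$ on $B$, inside a stage-$j$ block of the chain ending at $D$; and
- its plaintext is $(b,B,i,\tau)$, where $\tau$ is a tip against $B$.

The checkpoint is *dirty* if it has a live box, and *clean* otherwise. The test returns only this bit.

**Evidence.** A *pass* for a checkpoint is a certificate for it together with $q$ shares on which the test returns clean. For a $0$-checkpoint, the certificate alone is a pass. A *claim for $i$ on $D$* is a certificate for $D$ together with the opening of a box live in $D$ for $i$.

Certificates, passes and claims are *evidence*. To *publish* evidence is to send it to every player, including oneself, in a dedicated message. Only published items count as received evidence.

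**Algorithm 1: VEIL for player $b$.**

```
 1  B ← output of BA on b's input
 2  for r = 0, ..., Mℓ:
 3    if r > 0:
 4      send the note (B, certificate for B, ⊥) to every player
 5      wait for notes (B, valid certificate, τ_i) from q distinct players i
 6      for each of these q notes:
 7        seal (b, B, i, τ_i)
 8        reply with the opening if τ_i is a tip against B, else with a blank
 9      broadcast a report on B containing the q boxes
10      wait for q reports on B; propose the resulting child to BA_B
11      B ← output of BA_B    (wait forever unless it is a child of B)
12    broadcast an endorsement of B; wait for q; publish the certificate
13    if r > 0 and ℓ divides r:
14      broadcast a share for B; wait for q; run the test
15      if dirty then stop, else publish the pass

    At all times, even after stopping:
16  upon receiving new valid evidence: publish it
17  upon receiving evidence that certifies two conflicting blocks: stop
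18  upon first receiving a pass for an M-checkpoint: decide its value
```

To *stop* is to abandon lines 1–15 for good and broadcast STOP. The instance $\mathsf{BA}_B$ uses the predicate "is a child of $B$". Line 5 takes the first $q$ senders, regardless of the contents of the fields $\tau_i$. These fields and the replies are padded to fixed lengths, and each reply identifies its note by a sequence number.

By lines 16 and 18, if one correct player decides in an admissible run, then all do.

**Theorem 4.1 (immunity).** VEIL is $f$-immune. If fewer than $n-2f$ players deviate, then no two conflicting blocks are certified.

*Proof.* A player who follows the protocol endorses blocks of one value only. Two certificates share at least $2q-n=n-2f$ endorsers, which gives the second statement.

Suppose that at most $f<n-2f$ players deviate. By induction on $r$, all the others hold the same block $B$, because $\mathsf{BA}$ agrees and terminates and at least $q$ players send each awaited message. Their blocks are certified, so no tip against these blocks exists and every test they run is clean. They all reach line 18 and decide their common predecision. ∎

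In the rest of the analysis we assume nothing about the outputs of $\mathsf{BA}$. Let $d=q-|K|-|T|\ge1$. Any $q$ players include at least $d$ correct ones, and

$$|H|=f+d\le\beta d.$$

Let $H(B)$ be the set of correct players who ever endorse $B$. Call $B$ *supported* if $|H(B)|\ge d$. Every certified or tested block is supported, and so are its ancestors.

**Lemma 4.2.** In every run:

1. At most $\beta$ blocks of each height are supported.
2. At most $\beta$ supported checkpoints are dirty, and none of them is a proper ancestor of another.
3. If a correct player reports on $B$, then at most $|H(B)|-d$ rational players are absent from its $q$ senders.

*Proof.* The blocks endorsed by a correct player form a chain. So distinct blocks of one height have disjoint sets $H(\cdot)$, which gives (1). That chain never continues past a dirty checkpoint, which gives (2).

For (3), the correct senders lie in $H(B)$. If $x$ rational players are absent, then $q\le|H(B)|+|T|+|K|-x$, that is, $x\le|H(B)|-d$. ∎

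**Levels and winners.** A correct player *enters stage $j$* when it publishes a pass for a $(j-1)$-checkpoint in line 12 or 15. For $1\le j\le M$, let $A_j$ be the event that two correct players enter stage $j$ with different values. Then $A_1\supseteq\dots\supseteq A_M$. A disagreement implies $A_M$, since each of the two final checkpoints has a correct endorser.

Only finitely many blocks are supported. So in an admissible run, line 16 brings all correct players to the same final evidence. The *level* $J$ is the largest $j\le M$ such that this evidence contains passes for two conflicting $(j-1)$-checkpoints, if there is one. The event $A_j$ implies $J\ge j$.

Player $i$ *wins* a checkpoint $D$ if the final evidence contains a claim on $D$ and all its claims on $D$ are for $i$. A *winner* is a player who wins some checkpoint.

**The baiting strategy.** Fix an adversary, a profile $\sigma$ and a stage $j<M$. For $i\in K$, the deviation $\phi_i$ draws a correct player $a$ uniformly at random. It then runs $\sigma_i$ with the following changes.

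1. *Arm.* Consider the first note that $\sigma_i$ sends with a valid certificate for a block of height $(j-1)\ell+1$ containing a report by $a$. Store that block $E_i$ and its certificate.
2. *Plant.* Once armed, consider each note that $\sigma_i$ sends to a correct player with a valid certificate for a block $B$ that conflicts with $E_i$ and has height in $[(j-1)\ell+1,\,j\ell-1]$. If its last field is not already a tip against $B$, replace that field by $E_i$ and its certificate.
3. *Hide.* Keep the replies to the changed notes, and give $\sigma_i$ blanks instead.
4. *Cash in.* After receiving STOP from every correct player, publish each claim that can be formed from the kept replies and the published certificates, whenever these arrive.

Thus $i$ sides with the value of $a$ and tips against every other value. A box that a correct player seals from a changed note is *planted*.

Fix all random choices, using the same $a$ for every $i$. Let $\rho$ be the run under $\sigma$, and let $\rho_i$ be the run in which $i$ alone switches to $\phi_i$. Assume that these runs are admissible. Two runs *match* up to a given step if they are identical apart from the changed fields, the plaintexts and openings of planted boxes, the kept replies, and the private records of $\phi_i$.

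**Lemma 4.3 (invisibility).**

1. If $\rho\notin A_j$, then $i$ changes no message and $\rho_i=\rho$. If $\rho\in A_j$, then $\rho_i\in A_j$.
2. The runs $\rho$ and $\rho_i$ match until $i$ cashes in or a test gives different answers in them. If the latter happens first, then $i$ is a winner in $\rho_i$.

*Proof.* The runs coincide until $i$ first changes a note. By then, $a$ has entered stage $j$ with the value of $E_i$, and a correct endorser of $B$ has entered stage $j$ with another value. So $A_j$ has occurred in both runs. This proves (1).

A changed field has the usual length and goes to a correct player. That player uses it only as part of a plaintext and to choose a private reply of fixed length. The strategy $\sigma_i$ receives the blank that it receives in $\rho$. By induction on steps, only a test or cashing in can break the match.

Suppose that a test on $D$ breaks it first. Planting only adds live boxes, so $D$ is clean in $\rho$ and dirty in $\rho_i$. Hence all live boxes of $D$ in $\rho_i$ are planted, and every possible claim on $D$ is for $i$.

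The test used the share of a correct player, who had already published a certificate for $D$. Player $i$ eventually receives that certificate and the opening of a live box of $D$. Since $A_j$ has occurred, conflicting certificates have been published, and all correct players eventually stop. Then $i$ publishes its claim and wins $D$. ∎

The next theorem is the core of the analysis. It holds however the coalition reacts to the tests and decisions that it observes.

**Theorem 4.4 (one baiter suffices).** Suppose that $\rho\in A_{j+1}$. Consider the first report that a correct player makes in $\rho$ on a block of height $(j-1)\ell+1$. Let $E$ be that block and $v$ its value. If $E$ contains a report by $a$, then for at least $s$ players $i\in K$ the run $\rho_i$ has the following properties:

1. Every supported $j$-checkpoint with a value other than $v$ is dirty.
2. Player $i$ is a winner.
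3. There is no disagreement, and $J=j$.

*Proof.* We compare all the runs $\rho_i$ with one auxiliary run. Let $\rho^*$ be the run under $\sigma$, with the same random choices, in which every test on a $j$-checkpoint of value other than $v$ is forced to answer dirty. This run need not be admissible. Parts (1) and (3) of Lemma 4.2 still hold in it, with the same proofs.

*A first forced answer.* Since $\rho\in A_{j+1}$, some correct player obtains a clean answer in $\rho$ for a $j$-checkpoint of value other than $v$, before it stops. So there is a first test at which $\rho^*$ and $\rho$ differ, and at that step some correct player has not stopped. The chain of the tested checkpoint contains correct reports on a block of height $(j-1)\ell+1$. Hence this test comes after the first report on $E$.

Let $\mathcal D$ be the set of supported $j$-checkpoints of $\rho^*$ whose value is not $v$. We have just seen that $\mathcal D\neq\emptyset$.

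*A height at which no branch splits.* For each height from $(j-1)\ell+2$ to $j\ell$, count the distinct blocks of that height on the chains ending in $\mathcal D$. These $\ell-1>\beta$ counts are nondecreasing, and they lie between $1$ and $\beta$ by Lemma 4.2(1). Two consecutive counts are therefore equal.

Let $P_1,\dots,P_m$ be the blocks at the lower of these two heights, where $m\ge1$. Each $P_x$ has exactly one child $P'_x$ on these chains, and every chain ending in $\mathcal D$ contains some $P'_x$.

*Players who cannot be avoided.* In each $P'_x$, choose one report on $P_x$ by a correct player. Also choose the first report on $E$. Let $U$ be the set of rational players who are among the senders for all $m+1$ chosen reports.

The sets $H(E),H(P_1),\dots,H(P_m)$ of $\rho^*$ are disjoint, because the $P_x$ are distinct blocks of one height and all conflict with $E$. By Lemma 4.2(3),

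$$|U|\ \ge\ |K|-\bigl(|H|-(m+1)d\bigr)\ \ge\ |K|-|H|+2d\ =\ n-2f-|T|\ \ge\ s.$$

*Each of them produces the auxiliary run.* Fix $i\in U$. We show by induction on steps that $\rho_i$ matches $\rho^*$ until $i$ cashes in. As in Lemma 4.3, it suffices to compare the answers to tests.

Both $E$ and $E_i$ contain a report by $a$, so $E_i$ has value $v$ once it is defined. The plaintext of a planted box names its block $B$. Such a box can therefore be live only in a $j$-checkpoint of value other than $v$. All other tests give equal answers in the two runs.

Now consider a test on some $D\in\mathcal D$, whose chain contains $P'_x$. Player $i$ sent a note on $E$ before the first report on $E$, so it was armed by then. The block $P_x$ has height at least $(j-1)\ell+2$, so it did not exist before that report. Hence $i$ was armed when it sent the note used in the chosen report on $P_x$. That note carries a tip against $P_x$, either original or planted. So $D$ is dirty in $\rho_i$, which is the answer forced in $\rho^*$. This completes the induction.

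*Conclusion.* Correct players endorse nothing after $i$ cashes in. Thus every supported $j$-checkpoint of $\rho_i$ with a value other than $v$ belongs to $\mathcal D$, and it is dirty by the same argument. This is (1).

The run $\rho_i$ departs from $\rho$ at the first test where $\rho^*$ does, and $i$ has not cashed in by then. Lemma 4.3 gives (2).

By (1), no $j$-checkpoint of value other than $v$ has a pass, and no correct player endorses a child of one. So for $j'\ge j$, only $j'$-checkpoints of value $v$ can have passes. Hence only $v$ can be decided, and $J\le j$. Finally, $J\ge j$ because $\rho_i\in A_j$. ∎

### 4.3 Financial component: deposits and rewards

Let $Z=G+kC$ and $\alpha=s/\beta$. For $1\le j\le M$, define

$$\lambda=\max\Bigl(1,\frac{20\beta}{\alpha}\Bigr),\qquad R_j=\frac{4Z}{\alpha}\,\lambda^{M-j},\qquad L_j=\frac{\beta R_j}{n-2f-2}.\tag{1}$$

Both $R_j$ and $L_j$ are nonincreasing in $j$. Each player deposits $L_1$.

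A player is *convicted* if the final evidence contains its endorsements of two blocks that do not lie on a common chain. If the level $J$ is undefined, there are no transfers. Otherwise, each winner receives $R_J$ for each checkpoint that it wins, and each convicted player who is not a winner pays $L_J$. Any surplus is burned.

**Lemma 4.5 (lossfree rewards).** The rewards total at most $\beta R_J$, and the transfers are lossfree.

*Proof.* A player who follows the protocol is never convicted, and no fine exceeds $L_1$. Suppose that $J$ is defined. Let $m$ be the number of checkpoints won and $F$ the number of convicted players. A checkpoint that is won is certified and dirty, so $m\le\beta\le f+1$ by Lemma 4.2(2). It remains to show that $F-m\ge n-2f-2$, since the fines then total at least $\beta R_J$.

The evidence certifies two conflicting blocks, so $F\ge n-2f$. This settles $m\le1$.

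For $m\ge2$, Lemma 4.2(2) shows that an unconvicted player appears in at most one of the $m$ certificates. Thus $mq\le mF+(n-F)$, that is, $F\ge q-f/(m-1)$. Since $1\le m-1\le f$,

$$F-m\ \ge\ q-1-\Bigl(\frac f{m-1}+m-1\Bigr)\ \ge\ q-1-(f+1)\ =\ n-2f-2.\qquad∎$$

Baiting still carries a risk. A player may choose the wrong $a$, or fall outside the set $U$, and then lose its loot or a reward that the coalition arranged for it. This can happen only if the attack has reached stage $j$. We use that fact to compare consecutive stages.

**Theorem 4.6.** In the model of Section 2, let $k+t<n-f$. Then VEIL is $f$-immune, its transfers are lossfree, and in every $\epsilon$-equilibrium

$$\Pr[\text{disagreement}]\ \le\ \Bigl(\frac{\lambda}{1+\lambda}\Bigr)^{M-1}+\frac{k\epsilon}{2Z}.$$

*Proof.* The first two statements are Theorem 4.1 and Lemma 4.5. Let $\sigma$ be an $\epsilon$-equilibrium, and let $p_j=\Pr[A_j]$ under $\sigma$. Fix $j<M$, couple $\rho$ and the runs $\rho_i$ as above, and set

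$$\Delta=\sum_{i\in K}\bigl(u_i(\rho_i)-u_i(\rho)\bigr).$$

The equilibrium condition gives $\mathbb E[\Delta]\le k\epsilon$.

From $n>3f$ and $f\ge2$ we get $k\le n-f-1\le4(n-2f-2)$. Hence $kL_r\le4\beta R_r$ for every $r$. Write $W_r=Z+5\beta R_r$. There are three cases.

- **$\rho\notin A_j$.** Then $\Delta=0$ by Lemma 4.3(1).
- **$\rho\in A_j\setminus A_{j+1}$.** The level is at least $j$ in $\rho$ and in each $\rho_i$. So $\sum_iu_i(\rho)\le G+\beta R_j$ and $u_i(\rho_i)\ge-C-L_j$. This gives $\Delta\ge-W_j$.
- **$\rho\in A_{j+1}$.** Now $\sum_iu_i(\rho)\le G+\beta R_{j+1}$. If $\rho_i$ matches $\rho$ until $A_{j+1}$ occurs, then its level is at least $j+1$. Otherwise the match breaks while some correct player has not stopped. It then breaks at a test, so $i$ is a winner by Lemma 4.3(2) and pays no fine. Either way $u_i(\rho_i)\ge-C-L_{j+1}$, and so $\Delta\ge-W_{j+1}$.

Let $\mathrm{Paid}_i$ be the event that $\rho\in A_j$ and $i$ receives a transfer of at least $R_j$ in $\rho_i$. On this event $u_i(\rho_i)\ge R_j-C$, which improves the bound used for $i$ above by at least $R_j$. Therefore

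$$k\epsilon\ \ge\ R_j\sum_{i\in K}\Pr[\mathrm{Paid}_i]-(p_j-p_{j+1})W_j-p_{j+1}W_{j+1}.\tag{2}$$

The player $a$ is independent of $\rho$, and the block $E$ of Theorem 4.4 contains reports by at least $d$ correct players. Given $\rho\in A_{j+1}$, it thus contains a report by $a$ with probability at least $d/|H|\ge1/\beta$. Theorem 4.4 yields

$$\sum_{i\in K}\Pr[\mathrm{Paid}_i]\ \ge\ \alpha\,p_{j+1}.\tag{3}$$

By (1), $Z\le\alpha R_j/4$ and $5\beta\le\lambda\alpha/4$. It follows that $W_j\le\lambda\alpha R_j/2$ and $W_{j+1}\le\alpha R_j/2$. Substituting in (2),

$$k\epsilon\ \ge\ \frac{\alpha R_j}{2}\bigl((1+\lambda)p_{j+1}-\lambda p_j\bigr).$$

Let $e=k\epsilon/(2Z)$. Since $\alpha R_j/2\ge2Z$, we obtain $(1+\lambda)p_{j+1}-\lambda p_j\le e$, that is,

$$p_{j+1}-e\ \le\ \frac{\lambda}{1+\lambda}\,(p_j-e).$$

Iterating from $p_1\le1$ gives the stated bound on $p_M$. A disagreement implies $A_M$. ∎

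**Corollary 4.7.** In the model of Section 2, let $n\ge7$, $f=\lceil n/3\rceil-1$ and $0<\delta<1/2$.

1. If $t<n/3$ and $k+t\le2n/3$, then VEIL is $(k,t,\delta)$-deterrent for large enough $M$.
2. Fix $\gamma>0$ and suppose that $t\le(\frac13-\gamma)n$ and $k+t\le(\frac23-\gamma)n$. For large enough $n$, it suffices to use $O_\gamma(\log(1/\delta))$ instances of $\mathsf{BA}$ and a deposit of $O_\gamma((G+kC)/n^2)$ per player.

*Proof.* For (1), note that $k+t\le\lfloor2n/3\rfloor<n-f$. For (2), we have $\beta\le1+1/(3\gamma)$ and $s\ge\gamma n$, so $\lambda=1$ for large $n$. Take $M=1+\lceil\log_2(1/\delta)\rceil$. There are $M\ell+1$ instances of $\mathsf{BA}$, and $L_1=4\beta^2Z/\bigl(s(n-2f-2)\bigr)$. ∎

When $s<20\beta^2$, we have $\lambda>1$ and the deposit grows exponentially with $M$. Close to the bounds, our result is thus one of feasibility.

Following the protocol is itself an equilibrium under standard preferences if $t\le n-2f-2$, against every adversary that keeps runs admissible. Indeed, if all rational players follow it, Theorem 4.1 gives consensus with no transfers, and each obtains $0$. If one of them deviates, there are still fewer than $n-2f$ deviants. No conflicting blocks are certified, so the deviator obtains at most $0$.

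## 5 Conclusion

We determined, up to two players and for $n\ge43$, the largest coalition that a single-shot protocol with optimal Byzantine resilience can deter in every equilibrium. With private channels, ideal threshold cryptography, known types within the coalition, bounded outside payoffs and stabilizing payments, it is $2n/3$, even though a disagreement cancels all penalties. Against a scheduler with complete information, it is at most $n/3+O(1)$.

It remains open whether polynomial deposits suffice up to the threshold, and what can be achieved when a baiter does not know which players are correct. Another question is how large the coalition can be if consensus must always terminate after a bait.

## A Discussion: paying rewards only upon termination

In [16], a run that does not terminate gives negative utility. One might suspect that VEIL reaches $2n/3$ only because it pays rewards after a halt. We show that the threshold does not depend on this.

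**Theorem A.1.** Change the model of Section 2 so that transfers are zero unless all correct players decide the same value. If $k+t<n-f$, then for every $\delta>0$ there is an $f$-immune, $(k,t,\delta)$-deterrent protocol with lossfree transfers.

*Proof.* Add one rule to VEIL, active even after stopping. When an undecided player first receives a claim for a given pair $(i,D)$, it flips a coin that succeeds with probability $\pi>0$. On success, it decides the value of the tip opened in that claim.

With at most $f$ deviants there are no claims, so immunity is preserved. Lemma 4.5 is unaffected. By Lemma 4.2(2), each correct player flips at most $\beta n$ coins. Under any profile, the probability that some correct player's coin succeeds is at most $\theta=\beta n^2\pi$. Take $\pi$ small enough that $\theta\le1/2$. Set $\eta=\pi^n/2$, and use $\alpha=\eta s/\beta$ in (1).

Lemma 4.3 and inequality (2) hold as before. So does Theorem 4.4, except that a successful coin may cause a disagreement. We only need a replacement for (3).

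Consider the moment in $\rho_i$ at which $i$ has received STOP from all correct players, just before it cashes in. Let $Y_i$ be the event that this moment occurs, that $E_i$ is defined, with value $v$ say, and that at this moment:

- every supported $j$-checkpoint with a value other than $v$ is dirty;
- one such checkpoint $D$ has a certificate published by a correct player, and all its live boxes are planted;
- no correct player's coin has succeeded.

This event depends only on the run up to that moment. The proofs of Lemma 4.3 and Theorem 4.4 give all its conditions except the last for each $i\in U$. Hence

$$\sum_{i\in K}\Pr[Y_i]\ \ge\ \frac s\beta\,p_{j+1}-k\theta.$$

Condition on a history in $Y_i$, and fix such a $D$. No claim on $D$ has been published yet. Each correct player will receive one, and every such claim is for $i$ and opens a tip of value $v$.

Draw the remaining coins in advance: for each correct player, one coin for $(i,D)$ and a list of at most $\beta n$ others. With probability at least $\pi^n(1-\theta)\ge\eta$, all the coins for $(i,D)$ succeed and all the others fail. Passes for $M$-checkpoints exist only for $v$, so all correct players then decide $v$. The level is $j$, and $i$ is paid at least $R_j$. Therefore

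$$\sum_{i\in K}\Pr[\mathrm{Paid}_i]\ \ge\ \alpha\Bigl(p_{j+1}-\frac{k\beta\theta}{s}\Bigr).$$

For $\epsilon=0$, the calculation in Theorem 4.6 now goes through with $e=2k\beta\theta/s$. A disagreement requires $A_M$ or a successful coin, so its probability is at most

$$\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^{M-1}+\theta\Bigl(1+\frac{2k\beta}{s}\Bigr).$$

Choose $\pi$ to make the second term at most $\delta/2$. This fixes $\lambda$. Then choose $M$ to make the first term at most $\delta/2$. ∎

The equilibria of Section 3 end in disagreement under every unilateral deviation, so both impossibility results also hold in this model. The stages and deposits required by Theorem A.1 are far too large for practical use.
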